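# Universal Approximation by Noise-injected Neural Networks at a Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ReLU networks in which every weight and bias is perturbed by an independent copy of a given random variable. Earlier approximation theorems for this model let the variance tend to zero with the error. We keep the noise fixed and ask whether a single sample of the network can still approximate every continuous function. The answer is governed by the tail of the noise and not by its variance. In dimension at least two, the least sufficient number of hidden layers is two for bounded noise and three for Gaussian noise. For Laplace noise no depth suffices. We also show that the Maurey–Jones–Barron order $N^{-1/2}$ is attainable exactly when the noise has an atom at its largest value, and that no depth improves this order for any nonzero target.

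**Keywords:** feedforward neural networks, stochastic perturbations, universal approximation property, minimal depth, approximation order.

**Mathematics Subject Classification:** 41A30, 41A25, 60G55, 68T07.

## 1 Introduction and Results

A fully connected network with activation $\psi(t)=\max\{t,0\}$ maps $x\in\mathbb R^d$ to

$$\sum_i a_i h^{(L)}_i,\qquad\text{where}\quad h^{(0)}=x,\quad h^{(l)}=\psi\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)\quad(1\le l\le L).\tag{1}$$

We call the number $L$ of hidden layers the *depth*, and the size of the largest hidden layer the *width*.

Without noise, depth one already approximates all continuous functions (Cybenko [1] for sigmoidal activations, Leshno–Lin–Pinkus–Schocken [2] for ReLU). Maurey (see Pisier [3]), Jones [4] and Barron [5] obtained the dimension-free order $N^{-1/2}$ at width $N$.

Random parameters arise in biological models and in Bayesian networks. Foong–Burt–Li–Turner [6] proved a universality theorem for Gaussian parameters whose variances may be chosen freely. Bailey–Ji–Telgarsky–Xian [7] treated Gaussian perturbations that shrink with the error and the width. Akiyama [8] asked how much noise the order $N^{-1/2}$ tolerates, and gave the sufficient condition $\sigma^2=O(N^{-4})$ for the *expectation* of a network of depth one.

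Noise that does not vanish has been treated in other models. Manita–Peletier–Portegies–Sanders–Senen-Cerda [9] proved universality under dropout, which is multiplicative, by averaging independent copies. Zlokapa et al. [10], following von Neumann [11], simulated Boolean formulas with neurons whose noise lies below a threshold.

This paper treats additive noise with a fixed law, and a single sample of the network. Two obvious remedies fail. Enlarging the hidden weights suppresses their relative noise, but amplifies the noise of the output weights. Averaging $n$ copies requires output weights of size $1/n$, which the noise overwhelms.

Let $K\subset\mathbb R^d$ be bounded and open with $0\in K$. Let $\mu$ be normalized Lebesgue measure on $K$, and $\|\cdot\|$ the norm of $L^2(\mu)$. Fix a random variable $\xi$ with mean zero and variance $\sigma^2\in(0,\infty)$.

A *noise-injected network* $\widetilde f$ is obtained from (1) by adding an independent copy of $\xi$ to every entry of $W^{(l)}$, $b^{(l)}$ and $a$, including the zero entries. The unperturbed values are called *nominal*. They are deterministic, and may depend on the target and on the law of $\xi$. We omit an output bias, because its noise would pass to the output unchanged.

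Depth $L$ is *universal* if, for every $f\in C(\overline K)$ and $\varepsilon>0$, some network of depth $L$ satisfies

$$P\Big(\sup_K|\widetilde f-f|>\varepsilon\Big)<\varepsilon .$$

A function $f$ is *unreachable at depth $L$* if, for some $\varepsilon>0$, every network of depth $L$ and any width satisfies

$$(P\otimes\mu)\big(|\widetilde f-f|>\varepsilon\big)\ge\varepsilon .$$

Thus our positive results are uniform in $x$, while our negative results exclude even convergence in measure.

Put $\Lambda(s)=\log E[e^{s\xi}]$. We use two light-tail and two heavy-tail conditions, where $\kappa\in(0,1]$ is some constant.

- **(A1)** $\Lambda(s)<\infty$ for all $s>0$.
- **(A2)** (A1) holds and $\liminf_{s\to\infty}\Lambda(s)/s^2=0$.
- **(B1)** $P(\xi>t+1)\ge\kappa P(\xi>t)$ for all $t$.
- **(B2)** $\xi$ has a density $q$ with $q(t+u)q(t-u)\ge\kappa^2q(t)^2$ for all $t$ and all $|u|\le1$.

Our main result is the following.

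**Theorem 1.**

1. For every noise law, every nonzero $f\in C(\overline K)$ is unreachable at depth one.
2. Under (A2), depth two is universal.
3. Under (B2), if $d\ge2$, the function $1+|x|^2$ is unreachable at depth two.
4. Under (A1), depth three is universal. If $d=1$, so is depth two.
5. Under (B1), every nonzero $f\in C(\overline K)$ is unreachable at every depth, with $\varepsilon$ independent of the depth.

**Corollary 2.** Suppose that $P(\xi>t+1)/P(\xi>t)$ has a limit as $t\to\infty$, where $0/0=0$. Then some depth is universal if and only if (A1) holds. For $d\ge2$, and noise that is bounded or has density proportional to $\exp(-|t/s|^p)$, the least universal depth is as follows, whatever the scale $s>0$.

| Noise | Least universal depth |
|---|---|
| bounded, or $p>2$ | 2 |
| $1<p\le2$, including Gaussian | 3 |
| $0<p\le1$, including Laplace | none |

We next determine when the order $N^{-1/2}$ survives. The Maurey–Jones–Barron bound applies to the closed convex hull $\mathcal B_M\subset L^2(\mu)$ of the functions $\pm M\psi(w\cdot x+b)$ with $\sup_K|w\cdot x+b|\le1$. Let $e_{L,N}(f)$ be the infimum of $(E\|\widetilde f-f\|^2)^{1/2}$ over networks of depth $L$ and width at most $N$, and let $e_N=\inf_Le_{L,N}$. This error dominates the error $\|E[\widetilde f]-f\|$ used in [8]. Put

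$$t^*=\operatorname{ess\,sup}\xi,\qquad \alpha=P(\xi=t^*)\in[0,1).$$

**Theorem 3.** Let $N\ge2$.

1. If $\alpha>0$ and $f\in\mathcal B_M$, then $e_{3,N}(f)\le\sqrt3\,M\alpha^{-1}N^{-1/2}$.
2. If $\xi$ takes finitely many values and $f\in\mathcal B_M$, the order $N^{-1/2}$ is also attained at depth four and width $(d+1)N$, with nominal parameters bounded independently of $N$.
3. For every noise law and every nonzero $f\in L^2(\mu)$,
$$\liminf_{N\to\infty}\sqrt N\,e_N(f)\ge\sqrt{(1-\alpha)/\alpha}\;\|f\|,$$
where the right side is infinite if $\alpha=0$.
4. For Gaussian noise and nonzero $f\in L^2(\mu)$, there is $c>0$ with $e_N(f)\ge c(\log N)^{-1/4}$ for all $N\ge2$.

For finitely valued noise, two more layers therefore remove the variance condition of [8] altogether, and the estimate holds for the sampled network itself.

Theorem 1 places no bound on the width or on the nominal parameters, and its positive parts are not claimed in mean square. Some laws with irregularly oscillating tails are not classified by it.

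Section 2 collects the tools. Section 3 proves Theorem 1 and Corollary 2, and Section 4 proves Theorem 3.

## 2 Preliminaries

We recall the two noiseless results that we need.

**Theorem 4** ([2]; [3, 4, 5])**.** Networks of depth one are dense in $C(\overline K)$. If $f\in\mathcal B_M$ and $N\ge1$, there are signs $\epsilon_j$ and affine functions with $\sup_K|w_j\cdot x+b_j|\le1$ such that

$$g(x)=\frac MN\sum_{j=1}^N\epsilon_j\psi(w_j\cdot x+b_j)\quad\text{satisfies}\quad\|f-g\|\le MN^{-1/2}.\tag{2}$$

Noisy layers can compute a large multiple of such a function with small relative error.

**Lemma 5.** Let $g=c_0+\sum_jc_j\psi(w_j\cdot x+b_j)$ be a finite sum. Give the first layer the nominal parameters $\sqrt R(w_j,b_j)$. Give a second-layer unit the nominal weights $\sqrt Rc_j$ and bias $Rc_0$, and let $z$ be its preactivation. Then $z/R\to g$ uniformly on $K$, almost surely, as $R\to\infty$. Moreover, $\sup_{R\ge1}\sup_K|z|/R$ is square integrable.

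*Proof.* By homogeneity of $\psi$,

$$\frac zR=c_0+\frac{\xi_0}R+\sum_j\Big(c_j+\frac{\xi_j}{\sqrt R}\Big)\psi\Big(w_j\cdot x+b_j+\frac{\xi'_j\cdot x+\xi''_j}{\sqrt R}\Big).$$

Both claims follow, since the two factors in each product are independent. □

The difficulty is to scale the signal down again. We use many units that rarely exceed their threshold, an idea familiar from stochastic resonance (Collins–Chow–Imhoff [12]). Their nominal parameters are drawn from Poisson processes. For a Poisson process of intensity $\nu$, Campbell's formulas say that $\sum\varphi$ has mean $\int\varphi\,d\nu$ and variance $\int\varphi^2d\nu$; see Kingman [13].

The invariance in the next lemma is classical; see Ruzmaikina–Aizenman [14].

**Lemma 6.** Assume (A1), and let $c,\lambda>0$. If nominal values form a Poisson process of intensity $ce^{-\lambda t-\Lambda(\lambda)}dt$, the perturbed values form one of intensity $ce^{-\lambda t}dt$. Also,

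$$\int_{\mathbb R}\psi(t+y)\lambda^2e^{-\lambda t}dt=e^{\lambda y},\qquad\int_{\mathbb R}\psi(t+y)^2\lambda^2e^{-\lambda t}dt=\frac2\lambda e^{\lambda y}.\tag{3}$$

*Proof.* Independent displacements preserve the Poisson property [13], and the new intensity is $ce^{-\Lambda(\lambda)}E[e^{-\lambda(t-\xi)}]=ce^{-\lambda t}$. The integrals are elementary. □

**Lemma 7.** Let $\Pi_n$ be Poisson processes of affine functions $\ell$ on $\mathbb R^m$, with each point marked by an independent copy $\xi_\ell$ of $\xi$. Suppose that, for every $u$,

$$E\sum_{\ell\in\Pi_n}\psi(\ell(u))\to\varphi(u)<\infty,\qquad E\sum_{\ell\in\Pi_n}\psi(\ell(u))^2\to0 .$$

Fix $a\in\mathbb R$ and a compact cube. For large $n$, the series $\sum_{\ell\in\Pi_n}(a+\xi_\ell)\psi(\ell(u))$ almost surely converges absolutely and uniformly on the cube. As $n\to\infty$, its sum tends to $a\varphi$ uniformly on the cube, in probability.

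*Proof.* On any cube, $\psi\circ\ell$ is at most the sum of its values at the vertices. This gives the first claim.

Put $G_n^\pm=\sum(a+\xi_\ell)_\pm\,\psi\circ\ell$. By Campbell's formulas, $G_n^\pm(u)\to E[(a+\xi)_\pm]\varphi(u)$ in probability for each $u$. Random convex functions that converge pointwise in probability to a finite deterministic limit on an open convex set converge uniformly on compact subsets, in probability (Pollard [15]). Apply this to $G_n^\pm$ on a larger open cube, and subtract. □

We turn to the tools for lower bounds. Since $\xi$ is not constant, we can fix $\gamma\in(0,1)$ with

$$P(|\xi-t|>\gamma)\ge\gamma\quad\text{for all }t.\tag{4}$$

For a deterministic input $h$ to the last hidden layer, write $z_i(h)=\widetilde w_i\cdot h+\widetilde b_i$ and $F(h)=\sum_i\widetilde a_i\psi(z_i(h))$. Tildes denote perturbed parameters.

**Lemma 8.** Let $\delta>0$ and $C\ge1$. Suppose that inputs $h,h^1,\dots,h^m$ satisfy $P(z_i(h)>0)\le C\sum_kP(z_i(h^k)>\delta)$ for every $i$. Then, for all real $y_1,\dots,y_m$,

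$$P(F(h)\ne0)\le\frac{2C}\gamma\sum_kP\big(|F(h^k)-y_k|>\gamma\delta\big).$$

*Proof.* A union of independent events whose probabilities sum to $s$ has probability between $\frac12\min\{1,s\}$ and $\min\{1,s\}$. Hence

$$P(F(h)\neq0)\le P\big(\max_iz_i(h)>0\big)\le2C\sum_kP\big(\max_iz_i(h^k)>\delta\big).$$

On the event $\max_iz_i(h^k)>\delta$, take the first $i$ with $z_i(h^k)>\delta$, and condition on everything except $\widetilde a_i$. By (4), $|F(h^k)-y_k|>\gamma\delta$ with conditional probability at least $\gamma$. □

**Lemma 9.** Assume (B2) and put $\theta=\kappa^2/2$. Let $z=\sum_{k=1}^my_kX_k$, where $m\ge2$, the $y_k$ are real numbers, and the $X_k$ are distinct perturbed parameters.

(a) If $|y_1|\le|y_2|$, then $P(z>0)\le2P(z>0,\ |X_1|>\theta)$.

(b) If $y_m=1$, then $z$ has a density bounded by $1/(2\kappa)$. Moreover, for $0<\delta\le1/4$, there are three intervals in $(0,\infty)$, at mutual distances at least $\delta$, each of which contains $z$ with probability at least $\kappa P(z>4\delta)/5$.

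*Proof.* (a) Write $y_1=cy_2$ with $|c|\le1$. Condition on $cX_1+X_2$ and on $X_3,\dots,X_m$, which together determine $z$. The conditional density $g(t)$ of $X_1$ is proportional to $q(t-t_1)q(t_2-ct)$ for some $t_1,t_2$. By (B2),

$$g(t+u)+g(t-u)\ge2\sqrt{g(t+u)g(t-u)}\ge2\kappa^2g(t)\qquad(|u|\le1).$$

Integrating over $u\in[0,1]$ gives $g\le1/(2\kappa^2)$. So $|X_1|\le\theta$ has conditional probability at most $1/2$.

(b) The inequality $q(t+u)+q(t-u)\ge2\kappa q(t)$ passes by convolution to the density of $z$. Integrating it gives the density bound.

Put $\pi=P(z>4\delta)$. Suppose that some interval $I\subset(4\delta,\infty)$ of length $\delta$ has probability at least $\pi/5$. Then take $I$, the likelier of $I\pm2\delta$, and the likelier of $I\pm4\delta$. Otherwise, divide $(4\delta,\infty)$ into five consecutive intervals of probability $\pi/5$. The second and fourth are longer than $\delta$, so we take the other three. □

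## 3 Proof of Theorem 1

We begin with the constructions. In both, a population of units in the last hidden layer computes an exponential function.

### 3.1 Part 4

**Step 1: the last hidden layer.** Let this layer have a single input $h$. Introduce a coordinate $u$ by

$$h=Ry,\qquad y=1-u/k,$$

where $R,k>0$. For $\omega\in\mathbb R$ and $\lambda>0$, form a population of units with common nominal bias $k\omega/\lambda$. By Lemma 6, applied with $\lambda R$ in place of $\lambda$, their nominal weights can be drawn so that the numbers $U=R\widetilde w$ form a Poisson process of intensity

$$e^{-k\omega-\Lambda(\lambda)}\lambda^2e^{-\lambda U}dU .$$

The preactivations are $\ell(u)=Uy+k\omega/\lambda+\xi$, with independent bias noises. *Their joint law does not depend on $R$.* For $y>0$, (3) gives

$$E\sum\psi(\ell(u))=y\exp\Big(\frac{\omega u}y+\Lambda(\lambda/y)-\Lambda(\lambda)\Big),\qquad E\sum\psi(\ell(u))^2=\frac{2y}\lambda\,E\sum\psi(\ell(u)).$$

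Take $\lambda=n\ge2$. Choose $k\ge n^2$ so large that $|\Lambda(n/y)-\Lambda(n)|\le1/n$ for $|u|\le n$. Then Lemma 7 applies with $\varphi(u)=e^{\omega u}$.

Combine finitely many independent populations, with nominal output weights $a_\omega$. Their total output $G_n(u)$ tends to $\sum a_\omega e^{\omega u}$, locally uniformly in probability.

**Step 2: the first two layers.** Let $0<\varepsilon<1$. Choose a noiseless network $g$ of depth one with $\sup_K|f-g|<\varepsilon$, and put $A=1+\sup_K|g|$. For small $\omega\neq0$, the exponential sum $(e^{\omega u}-1)/\omega$ is within $\varepsilon$ of $u$ on $[-A,A]$. So we can fix $n$ with $k\ge2A$ and

$$P\Big(\sup_{|u|\le A}|G_n(u)-u|>2\varepsilon\Big)<\varepsilon\quad\text{for every }R .$$

Apply Lemma 5 to the function $1-g/k\ge1/2$, with one unit in the second layer. Its output $h(x)$ has coordinate $u(x)=k(1-h(x)/R)$, which tends uniformly to $g$ as $R\to\infty$. Fix $R$ with $P(\sup_K|u-g|>\varepsilon)<\varepsilon$. Then

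$$P\Big(\sup_{x\in K}|G_n(u(x))-f(x)|>4\varepsilon\Big)<2\varepsilon .$$

**Step 3: a finite network with deterministic nominal values.** Keep only the units whose nominal Poisson point lies in $[-T,T]$. There are almost surely finitely many. The series converges uniformly by Lemma 7, so for large $T$ the error exceeds $5\varepsilon$ with probability less than $3\varepsilon$.

This probability includes the choice of nominal values. By Fubini's theorem, some fixed finite choice satisfies the same bound with respect to the noise alone. (An empty choice can be replaced by one unit with a very negative bias.) Hence depth three is universal.

If $d=1$, replace the first two layers by one unit with nominal preactivation $R(1-x/k)$. Then $u(x)\to x$. Choose the exponential sum to approximate $f$, by the Stone–Weierstrass theorem, and conclude in the same way.

### 3.2 Part 2

For each $n$ there is $s\ge2n^3$ with

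$$\Lambda'(s+n^3)-\Lambda'(s-n^3)\le n^{-4}.\tag{5}$$

Otherwise the increasing function $\Lambda'$ would grow at least linearly, contrary to (A2).

Give the first layer $d$ units with nominal preactivations $nx_j+s/n$. Write their outputs as $h_j=nu_j+s/n$. Then $u(x)\to x$ uniformly on $K$, almost surely, as $n\to\infty$.

For $\omega\in\mathbb R^d$, form a population of second-layer units with common nominal weights $w_j=-\Lambda'(s)+\omega_j/n^2$. By Lemma 6, their perturbed biases can be made a Poisson process of intensity $cn^2e^{-nt}dt$. By (3), their preactivations $\ell(u)$ satisfy

$$E\sum\psi(\ell(u))=c\exp\sum_j\big(nh_jw_j+\Lambda(nh_j)\big).$$

Choose $c$ so that this equals $1$ at $u=0$. It then equals

$$\exp\Big(\omega\cdot u+\sum_j\big[\Lambda(s+n^2u_j)-\Lambda(s)-n^2u_j\Lambda'(s)\big]\Big).$$

By (5), each bracket lies in $[0,1/n]$ when $|u_j|\le n$. The expected sum of squares is $2/n$ times the expected sum. So Lemma 7 applies with $\varphi(u)=e^{\omega\cdot u}$.

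Finite sums $\sum a_\omega e^{\omega\cdot x}$ are dense in $C(\overline K)$. Combining the corresponding populations and repeating Step 3 above proves Part 2.

### 3.3 Parts 5 and 1

In the rest of this section we write $p(x)=P(|\widetilde f(x)-f(x)|>\varepsilon)$. If $|f(x)|>\varepsilon$, then

$$1\le p(x)+P(\widetilde f(x)\ne0).\tag{6}$$

For $f\ne0$, fix $c>0$ and a closed ball $D\subset K$ on which $|f|>c$ and $|x_1|>c$. It suffices to bound $\int p\,d\mu$ below by a positive constant, independent of the network and of small $\varepsilon$.

Assume (B1). Conditioning on the weights of a unit gives $P(z_i(h)>0)\le\kappa^{-1}P(z_i(h)>1)$ for every $h$. Apply Lemma 8, and average over $h=h^{(L-1)}(x)$. For $\varepsilon<\min\{c,\gamma\}$, (6) becomes

$$1\le\Big(1+\frac2{\kappa\gamma}\Big)p(x)\qquad(x\in D).$$

This proves Part 5.

Now let $L=1$, with arbitrary noise. Choose $\eta\in(0,1)$ such that $(1+\eta)D$ and $-\eta D$ lie in $K$, and put $\delta=\eta\gamma c/2$. Fix $x\in D$ and a unit, and set

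$$Y=\widetilde w\cdot x,\qquad Z=\max\{z((1+\eta)x),\,z(-\eta x)\}=Y_++\eta|Y|+\widetilde b .$$

If $z(x)>0$ and $|Y|\ge\delta$, then $Z>\eta\delta$. If $z(x)>0$ and $|Y|<\delta$, then $\widetilde b>-\delta$. By (4) and the independence of $Y$ and $\widetilde b$,

$$\gamma P(\widetilde b>-\delta)\le P(\widetilde b>-\delta,\ |Y|>\gamma c)\le P(Z>\delta).$$

Therefore $P(z(x)>0)\le(1+\gamma^{-1})P(Z>\eta\delta)$. For $\varepsilon<\min\{c,\gamma\eta\delta\}$, Lemma 8 and (6) give

$$1\le p(x)+4\gamma^{-2}\big[p((1+\eta)x)+p(-\eta x)\big]\qquad(x\in D).$$

Integrating over $D$ proves Part 1.

### 3.4 Part 3

We show that an accurate network has at most one active first-layer unit at most inputs near the origin. It then behaves there like a function of one variable.

Let $f=1+|x|^2$. Fix $r\in(0,1]$ with $[-3r,3r]^d\subset K$, and put $Q=[-r,r]^d$. We choose a small $\delta\le r\theta/4$, and then a small $\varepsilon\le\gamma\theta\delta$. Both depend only on $K$ and the noise law.

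Suppose that a network of depth two has $\int p\,d\mu<\varepsilon$. Denote its first-layer preactivations by $\ell_j(x)$, and put $H_j=\psi(\ell_j(x))$. These are independent over $j$. Let $p_x(h)=P(|F(h)-f(x)|>\varepsilon)$, so that $E[p_x(H)]=p(x)$.

**Step 1: moving two coordinates.** Fix an input $h$ to the second layer and indices $j\ne k$. Form $h^1,\dots,h^4$ by raising $h_j$, lowering $h_j$, raising $h_k$ and lowering $h_k$, each by at least $\delta$.

Say $|h_j|\le|h_k|$. If a second-layer unit has $z(h)>0$ and $|\widetilde w_j|>\theta$, then $z(h^1)$ or $z(h^2)$ exceeds $\theta\delta$. So Lemma 9(a) gives $P(z(h)>0)\le2\sum_mP(z(h^m)>\theta\delta)$. Since $f(x)>\varepsilon$, Lemma 8 yields

$$1\le p_x(h)+\frac4\gamma\sum_{m=1}^4p_x(h^m).\tag{7}$$

**Step 2: only one unit is likely to exceed $4\delta$.** Fix $x$ and put $\pi_j(x)=P(\ell_j(x)>4\delta)$. For this step, number the units so that $\pi_1\ge\pi_2\ge\cdots$. Let $s$ and $s'$ be the sums of $\pi_j$ over odd and even $j$, and let $\tau=\min\{s',1\}$. Then $s\ge s'$ and $\sum_{j\ge2}\pi_j\le2s'$. We claim that

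$$\tau\le C_1\sqrt{p(x)},\qquad C_1=102/(\kappa\gamma).\tag{8}$$

We may assume $\tau>0$. For each $j$, Lemma 9(b) gives $\delta$-separated intervals $I_j^-<I_j^0<I_j^+$, each containing $H_j$ with probability at least $\kappa\pi_j/5$.

Choose an odd $j$ with probability $\pi_j/s$ and, independently, an even $k$ with probability $\pi_k/s'$. Draw $u^-,u^0,u^+$ from the laws of $H_j$ conditioned on its three intervals. Independently draw $v^-,v^0,v^+$ for $H_k$, and draw the other coordinates from the law of $H$. Let $h$ have $(u^0,v^0)$ in positions $(j,k)$, and let $h^1,\dots,h^4$ have $(u^\pm,v^0)$ and $(u^0,v^\pm)$ there. These five vectors always satisfy (7).

With respect to the law of $H$, each of them has a density $\rho\rho'$. Here

$$\rho=\sum_{j\text{ odd}}\frac{\pi_j}s\,\frac{\mathbf 1\{H_j\in I_j\}}{P(H_j\in I_j)},$$

with $I_j$ the relevant interval, and $\rho'$ is the analogous sum over even indices. The two factors are independent and have mean $1$. The summands of $\rho$ are also independent, so

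$$E[\rho^2]\le1+\sum_{j\text{ odd}}\frac{\pi_j^2}{s^2}\cdot\frac5{\kappa\pi_j}\le\frac6{\kappa\tau},$$

and the same bound holds for $\rho'$. By the Cauchy–Schwarz inequality, the expectation of $p_x$ at each of the five vectors is at most $6\sqrt{p(x)}/(\kappa\tau)$. Taking expectations in (7) proves (8).

Call $x$ *good* if $C_1\sqrt{p(x)}\le\delta$. For small $\varepsilon$, Markov's inequality shows that the other points have measure at most $\delta$. By (8), each good $x$ has a unit $j(x)$ with

$$\sum_{j\ne j(x)}\pi_j(x)\le2\delta.\tag{9}$$

**Step 3: excluding small activations.** Take $\delta<2^{-d}\mu(Q)$. Then each of the $2^d$ corner cubes $\{x:2r\le\pm x_i\le3r\text{ for all }i\}$ contains a good point $x^m$. Let $S$ be the set of the units $j(x^m)$, so that $|S|\le2^d$.

Let $x\in Q$, and let $\widetilde w_{j1}$ be the coefficient of $x_1$ in $\ell_j$. Choosing the corner that matches the signs of the gradient of $\ell_j$ gives

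$$\max_m\ell_j(x^m)\ge\ell_j(x)+r|\widetilde w_{j1}|.$$

Since $|x_1|\le1$, Lemma 9(a) applies with $X_1=\widetilde w_{j1}$ and $X_2$ the bias. As $r\theta\ge4\delta$, it gives $P(\ell_j(x)>0)\le2\sum_m\pi_j(x^m)$. For good $x\in Q$, we now have three bounds from (9) and Lemma 9(b).

- Some $j\notin S$ has $\ell_j(x)>0$ with probability at most $2^{d+2}\delta$.
- Some $j\in S$ has $0<\ell_j(x)\le4\delta$ with probability at most $2^{d+1}\delta/\kappa$.
- Two units have $\ell_j(x)>4\delta$ with probability at most $2\delta$.

For $j\in S$, let $G_j$ be the random set of $x\in Q$ at which $|\widetilde f-f|\le\varepsilon$ and all first-layer units other than $j$ vanish. The bounds above imply

$$E\Big[\mu\Big(\bigcup_{j\in S}G_j\Big)\Big]\ge\mu(Q)-C_2\delta,\tag{10}$$

where $C_2$ depends only on $d$ and $\kappa$.

**Step 4: the contradiction.** Fix a sample of the noise and $j\in S$. Since $d\ge2$, there is a direction in which $\ell_j$ is constant. On each line in that direction, $\widetilde f$ takes one value at all points of $G_j$. On the same line, $f$ equals $t^2$ plus a constant, for a suitable arclength coordinate $t$. Hence the line meets $G_j$ in a set of length at most $2\sqrt{2\varepsilon}$.

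Fubini's theorem gives $\mu(G_j)\le C_3\sqrt\varepsilon$, with $C_3$ depending only on $K$. This contradicts (10) once $C_2\delta\le\mu(Q)/2$ and $2^dC_3\sqrt\varepsilon<\mu(Q)/2$. Theorem 1 is proved. □

### 3.5 Proof of Corollary 2

If the tail ratio tends to zero, the upper tail decays faster than every exponential, so (A1) holds. If its limit is positive, (B1) holds, and (A1) fails. Parts 4 and 5 give the equivalence.

Bounded noise has $\Lambda(\lambda)=O(\lambda)$. For $p>1$ we have $\Lambda(\lambda)=O(\lambda^{p/(p-1)})$ as $\lambda\to\infty$, which gives (A1), and also (A2) when $p>2$. For $p\le2$, (B2) follows from

$$|t+u|^p+|t-u|^p\le2(t^2+u^2)^{p/2}\le2|t|^p+2|u|^p.$$

For $p\le1$, (B1) follows from $|t+1|^p\le|t|^p+1$. The table is now a consequence of Theorem 1. □

## 4 Proof of Theorem 3

The upper bounds use the atom at $t^*$ to turn additive noise into dropout. Independent copies can then be averaged, as in [9].

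Suppose that a layer has two units, with outputs $H_+,H_-\ge0$, and let $\rho>0$. A *positive unit* in the next layer has nominal weight $\rho-t^*$ on $H_+$, weight $-t^*$ on $H_-$, and bias $-t^*$. Its output is

$$\psi\big(\rho H_+-(t^*-\xi_1)H_+-(t^*-\xi_2)H_--(t^*-\xi_3)\big)\in[0,\rho H_+].\tag{11}$$

A *negative unit* is defined by exchanging $H_+$ and $H_-$. Let $g$ be as in (2), and write $g_\pm=\psi(\pm g)$.

### 4.1 Part 1

Apply Lemma 5 to $g$ and $-g$ with a common first layer, so that $H_\pm/R\to g_\pm$. In the third layer, take $n=\lfloor N/2\rfloor$ units of each sign. Use $\rho=\eta/R$ with $0<\eta\le1$, and nominal output weights $\pm1/(\eta\alpha^2n)$.

If $g(x)>0$, then $H_+\to\infty$, and $H_-=0$ for large $R$. If $g(x)\le0$, then $H_+/R\to0$. Let $R\to\infty$ and then $\eta\to0$. In both cases, the output (11) divided by $\eta$ tends to

$$g_+(x)\,\mathbf 1\{\xi_1=\xi_3=t^*\}.$$

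By Lemma 5 and dominated convergence, $\widetilde f$ tends in $L^2(P\otimes\mu)$ to $g_+S_+-g_-S_-$, where $n\alpha^2S_\pm$ are binomial with parameters $(n,\alpha^2)$. Since $n\ge N/3$ and $|g|\le M$, the mean-square error of the limit is

$$\|f-g\|^2+\frac{1-\alpha^2}{n\alpha^2}\|g\|^2\le\frac{3M^2}{\alpha^2N}.$$

### 4.2 Part 2

We replace large weights by repeated units. Here $O(r)$ denotes a random variable whose $L^2(P)$ norm is at most $Cr$, with $C$ independent of $x$ and $N$. The parameters $(w_j,b_j)$ in (2) are bounded because $K$ is open.

Put $x_0=0$. For each $k=0,\dots,d$, take $N$ first-layer units with nominal preactivation $x_k+T$. Choose the constant $T$ so large that all perturbed preactivations are positive on $K$. The outputs are bounded, and the group sums are $S_k=N(x_k+T)+O(\sqrt N)$.

Give the $j$th second-layer unit the nominal preactivation

$$\sum_{k=1}^dw_{jk}(S_k-S_0)+b_jS_0/T .$$

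Its own noise contributes $O(\sqrt N)$. So its output is $N\psi(w_j\cdot x+b_j)+O(\sqrt N)$, and is always at most $CN$.

Take two third-layer units with nominal weights $\pm\epsilon_j$ and bias zero. Their preactivations are $\pm N^2g/M+E_\pm$ with $E_\pm=O(N^{3/2})$. Their outputs $H_\pm$ are always at most $CN^2$. If both outputs are positive, both are at most $|E_+|+|E_-|$.

In the fourth layer, take $N$ units of each sign, with $\rho=N^{-3}$ and nominal output weights $\pm M/\alpha^2$. For large $N$, both $\rho$ and $\rho H_\pm$ are smaller than the gap between the two largest values of $\xi$. Then (11) is at most $\rho H_+\mathbf 1\{\xi_1=\xi_3=t^*\}$, with equality if $H_-=0$.

The outputs of the two groups therefore sum to $\alpha^2g_\pm/M+O(N^{-1/2})$. Each output is at most $C/N$, so the noise of the output weights contributes $O(N^{-1/2})$. Hence $\widetilde f=g+O(N^{-1/2})$, and all nominal parameters are bounded independently of $N$.

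### 4.3 Parts 3 and 4

For $t<t^*$ put

$$m(t)=E[\psi(\xi-t)],\qquad s(t)=E[\psi(\xi-t)^2],\qquad v(t)=s(t)-m(t)^2>0 .$$

Suppose that constants $A,C$ satisfy

$$m(t)^2/v(t)\le A+Cs(t)\qquad(t<t^*).\tag{12}$$

Take a network of any depth and of width at most $N$, and fix $x$. Condition on all noise except that of the last hidden biases and the output weights. The last hidden outputs are then $\psi(\xi_i-t_i)$ with fixed $t_i$, and we discard those with $t_i\ge t^*$. The conditional mean and variance of $\widetilde f(x)$ are

$$\bar m=\sum_ia_im(t_i),\qquad V=\sum_i\big(a_i^2v(t_i)+\sigma^2s(t_i)\big).$$

The Cauchy–Schwarz inequality and (12) give $\bar m^2\le V(AN+CV/\sigma^2)$. With $D=(\bar m-f(x))^2+V$, it follows that

$$|f(x)|\le(1+\sqrt{AN})\sqrt D+\sqrt C\,D/\sigma .$$

By Jensen's inequality, this remains true when $D$ is replaced by its expectation $E[(\widetilde f(x)-f(x))^2]$. Use $\min\{k,a+b\}\le a+\sqrt{kb}$ for $a,b,k\ge0$, and take norms in $x$. We obtain

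$$\big\|\min\{|f|,k\}\big\|\le\Big(1+\sqrt{AN}+\sqrt{k/\sigma}\;C^{1/4}\Big)e_N(f)\qquad(k>0).\tag{13}$$

For Part 3, fix $\beta\in(\alpha,1)$ and $t_0<t^*$ with $P(\xi>t_0)\le\beta$. If $t\ge t_0$, then $m(t)^2\le P(\xi>t)s(t)\le\beta s(t)$. If $t<t_0$, then $\psi(\xi-t_0)$ is a $1$-Lipschitz function of $\psi(\xi-t)$, so $v(t)\ge v(t_0)$; compare [6, Lemma 5]. Thus (12) holds with $A=\beta/(1-\beta)$ and $C=1/v(t_0)$. In (13), let $N\to\infty$, then $k\to\infty$, and then $\beta\downarrow\alpha$.

For Part 4, put $\tau=\sqrt{2\log N}\ge1$. If $t<0$, then $m(t)^2/v(t)\le s(t)/v(0)$. If $t\ge0$, then $m(t)^2/v(t)\le2P(\xi>t)$, which is at most $1/N$ when $t\ge\sigma\tau$. For the remaining range, recall that the standard normal hazard rate at $y\ge0$ is at most $y+1$. This gives

$$s(t)\ge(\sigma/\tau)^2P(\xi>t+\sigma/\tau)\ge e^{-3}(\sigma/\tau)^2P(\xi>t)\qquad(0\le t\le\sigma\tau).$$

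So (12) holds with $A=1/N$ and with $C$ a constant multiple of $\log N$. Inequality (13) with $k=1$ proves Part 4, and hence Theorem 3. □
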